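# Sharp Bandwidth Thresholds for Distributed Recovery of Weak Edges in Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ machines holds $n$ observations of a $p$-dimensional Gaussian vector with a sparse, well-conditioned inverse covariance matrix, and may send $B$ bits. We find the edge strength, with its exact constant, at which the best one-round protocol makes the expected number of misclassified pairs vanish. It is governed by an effective sample size $(4\log 2)\,\kappa\, nMB/p^2$, where $\kappa$ is an explicit function of $p/n$. A polynomial-time protocol with shared randomness comes arbitrarily close to this threshold. For $n\ge p^{1-o(1)}$ we also find the threshold for interactive protocols. We assume polynomial growth of $n$ and $M$, small degrees, a bandwidth between the size of the sparse matrix and that of a local sample covariance, and enough machines that the critical edges are too weak for any one machine to see.

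## 1. Introduction

When observations are stored at many sites, the accuracy of an analysis depends on how much each site can transmit. This matters especially for Gaussian graphical models. The graph is the support of the inverse covariance matrix and may have only about $p$ edges. The local evidence about it is a dense $p\times p$ matrix, which can have more entries than the local data set.

Arroyo and Hou [1] raised this problem and proposed that each machine send the largest entries of its debiased graphical lasso estimate. Their recovery guarantee uses a bandwidth of order $p^{2-c}$ and edges of strength at least of order $\sqrt{\log p/n}$. At that order of strength a single machine can already find the graph. The purpose of pooling data is to find weaker edges, so one wants to know how many observations a given bandwidth is worth, and what should be sent.

This paper answers both questions for Gaussian data with bounded spectrum and small degrees. For graphs with $s$ edges, the main restrictions are
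$$(s+p)\log p\ll B\ll p\min(n,p),\qquad MB\gg p\min(n,p)\log^2p .$$
Section 3 lists all the assumptions. Put $t=\sqrt{p/n}$, $b=B\log2$ and $h(t)=(t-\log(1+t))/t^2$, and define
$$\kappa=\kappa(t)=\max_{0\le\alpha<1}\frac{(1+\alpha(1+t))^2}{2\,(h(t)-\log(1-\alpha))},\qquad N=\frac{4\kappa b}{p^2}\,nM. \tag{1}$$
In one round, the expected number of errors can be made to vanish above, and cannot be made to vanish below, the edge strength
$$\big(\sqrt{2\log s}+2\sqrt{\log p}\big)\big/\sqrt N .$$
If $n\ge p^{1-o(1)}$, a second round lowers this to $\sqrt{2\log s/N}$, and further rounds do not help.

If the entries of the local estimate were independent normal variables, the factor $\kappa$ could not exceed one. In fact $\kappa=2$ at $n=p$, and $\kappa\approx0.2036\,p/n$ for $n\ll p$. The messages that collect this gain are dense synthetic observations, drawn to favor the leading eigenvectors of the whitened local covariance.

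### 1.1 Related Work

The method of [1] combines the debiased graphical lasso [2] with one-shot averaging [3]. Communication lower bounds for sparse means appear in [4]. The closest lower bound is that of Dagan and Shamir [5] for finding one correlated pair. Their Gaussian result requires $n\gtrsim p^6$ and is tight up to logarithms, and they ask about the remaining regimes. Thresholding and voting for sparse means are studied in [6], at stronger local signals than ours. The works [7, 8] split the variables among machines instead of the observations.

We borrow several ideas. Bounding the Fisher information of a message through conditional means of the score follows [9]. The denominator in (1) is a rate function associated with the rank-one spherical integral of Guionnet and Maïda [10], whose formula was extended to sublinear rank in [11]. We prove the bound we need directly. As $p/n\to\infty$, (1) reduces to a scalar optimization that Ordentlich and Polyanskiy [12] found for quantized matrix products. Our encoder uses the Poisson representation of Li and El Gamal [13]. The form of the one-round error exponent is familiar from variable selection without communication limits [14, 15], and the gain from feedback parallels sequential testing [16].

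### 1.2 Outline

Section 2 describes the model and the protocol. Section 3 states the results, Section 4 evaluates the constants, and Section 5 discusses their scope. Proofs are in the appendix.

## 2. Distributed inverse covariance estimation by whitening and resampling

The machines hold independent samples from $\mathcal N(0,\Sigma)$, and $\Theta=\Sigma^{-1}$. The edge set $\mathcal S$ consists of the pairs $i<j$ with $\Theta_{ij}\neq0$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms.

Fix $L>1$. Let $\mathcal G$ be the set of $\Theta$ with spectrum in $[1/L,L]$, at most $s$ edges and degrees at most $d$. As in [1], put $\sigma_{ij}^2=\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2$. Let $\mathcal G_\eta$ be the subset in which $|\Theta_{ij}|\ge\eta\sigma_{ij}$ on every edge.

In a *one-round* protocol, every machine sends $B$ bits to a central hub. In an *interactive* protocol, machines write on a public blackboard, whose contents determine the next writer, and each machine writes at most $B$ bits in total. Feedback from the hub is therefore free. Both models allow private and shared randomness. We measure performance by the minimax Hamming risk
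$$\inf\ \sup_{\Theta\in\mathcal G_\eta}\mathbb E\,|\hat{\mathcal S}\,\triangle\,\mathcal S|,$$
denoted by $\mathcal R_1(\eta)$ for one round and $\mathcal R_\infty(\eta)$ for interactive protocols.

Fix a small $\varepsilon>0$. Each machine spends a fraction $\varepsilon$ of its data on a sparse pilot estimate and uses it to whiten the rest. In the remainder of this section, $n$ and $t$ refer to the remaining observations, and $t\to t_0\in[0,\infty]$.

Let $W_0=Z^\top Z/n$, where $Z$ is an $n\times p$ standard Gaussian matrix, and let $g$ be a polynomial. By orthogonal invariance, the derivative of $S\mapsto\mathbb E\,g(S^{1/2}W_0S^{1/2})$ at $S=I$ has the form $E\mapsto\gamma E+\gamma'(\operatorname{tr}E/p)I$. Define
$$\Phi(W)=g(W)-\gamma'(\operatorname{tr}W/p-1)I,\qquad F(S)=\mathbb E\,\Phi(S^{1/2}W_0S^{1/2}).$$
The derivative of $F$ at $I$ is multiplication by $\gamma$. So a vector drawn with covariance $\Phi(W)$ carries the error of the pilot multiplied by $\gamma$. Conveying such a vector will cost about $\rho p/2$ nats, for the following choices of $g$ and $\rho$.

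* If $t_0=0$, take $g(\lambda)=1+\varepsilon(\lambda-1)/t$ and $\rho=\varepsilon^2/(2-6\varepsilon)$.
* If $t_0=\infty$, take $g(\lambda)=1+\alpha_*(\lambda-1)$ and $\rho=-\log(1-\alpha_*)$, where $\alpha_*$ attains $\kappa_*=\max_{0<\alpha<1}\alpha^2/(-2\log(1-\alpha))$.
* Otherwise, let $\mu$ be the Marchenko–Pastur limit of the spectrum of $W_0$, with upper edge $\lambda_+=(1+t_0)^2$. Let $\alpha$ attain (1) at $t_0$. Take $g$ positive on $[0,\lambda_+]$ such that $g\,d\mu$ is a probability measure approximating
$$(1-\alpha)\frac{t_0(1+t_0)}{\lambda_+-\lambda}\,d\mu(\lambda)+\alpha\,\delta_{\lambda_+},$$
as specified in the proof of Lemma 2. Put $\rho=-\int\log g\,d\mu$.

Let $k=\lfloor2(1-\varepsilon)b/(\rho p)\rfloor$. Let $\operatorname{Thr}_\tau$ set to zero the off-diagonal entries of absolute value at most $\tau$. The thresholds below are $\tau_0=C\sqrt{\log p/n}$, $\tau_*=C\sqrt{\log p/N}$ and $\tau_j=\max(2^{-j}\tau_0,\tau_*)$ for $j\ge1$, with a large constant $C$.

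**Algorithm 1 (machine $m$).**

1. On the pilot data, compute the estimator of [17], round it to multiples of $1/n$, and apply $\operatorname{Thr}_{\tau_0/2}$. Send the result $\hat\Theta_m$.
2. Let $\hat\Sigma_m$ be the sample covariance of the remaining data. Put $A_m=\hat\Theta_m^{1/2}$, $W_m=A_m\hat\Sigma_mA_m$ and $\Gamma_m=\Phi(W_m)$.
3. Convey independent draws $v_{m1},\dots,v_{mk}\sim\mathcal N(0,\Gamma_m)$ by sending indices into shared lists of standard Gaussian vectors, as described in the appendix.

**Algorithm 2 (central hub).**

1. Put $Q_m=k^{-1}\sum_lv_{ml}v_{ml}^\top$ and $T_0=\hat\Theta_1$.
2. For $j=0,1,\dots$, put $\tilde\Theta=\operatorname{Thr}_{\tau_j}(T_j)$ and
$$T_{j+1}=\tilde\Theta-\frac1{\gamma M}\sum_{m}A_m\big(Q_m-F(A_m\tilde\Theta^{-1}A_m)\big)A_m. \tag{2}$$
3. Return $T=T_{j+1}$ for the first $j$ with $\tau_j=\tau_*$.

If a step is undefined or a message would exceed $B$ bits, the hub returns $T=I$. Update (2) is a version of the debiasing step of [2]. Repeating it at the hub removes the bias of the pilots without further communication.

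## 3. Theoretical results

All limits are as $p\to\infty$, and $x\ll y$ means $x/y\to0$. Fix $c_0>0$ and $\beta\in(0,2)$.

**(A1)** $p^{c_0}\le n\le p^{1/c_0}$, $M\le p^{1/c_0}$, and $t\to t_0\in[0,\infty]$.

**(A2)** $d^4\log p\ll n$, $d^2\log p\ll p$, $s\le pd/2$, and $s=p^{2-\beta+o(1)}$.

**(A3)** $(s+p)\log p\ll B\ll p\min(n,p)$.

**(A4)** $MB\gg p\min(n,p)\log^2p$.

Since $\kappa\asymp1+t^2$ (Section 4), the last two assumptions give $n\log^2p\ll N\ll nM$. No irrepresentability condition is needed, and $M$ may be an arbitrarily large power of $p$.

The first lemma bounds the information in any message.

**Lemma 1.** *Assume (A1) and $p\le B\ll p\min(n,p)$. Uniformly over functions $Y$ of $Z$ with at most $2^B$ values,*
$$\mathbb E\,\big\|\mathbb E[W_0-I\mid Y]\big\|_F^2\le(1+o(1))\,4\kappa b/n .$$

The score at $\Theta=I$ is $-\frac n2(W_0-I)$, and $\mathbb E\|W_0-I\|_F^2=p(p+1)/n$. Thus a message keeps at most a fraction $(1+o(1))4\kappa b/p^2$ of the trace of the Fisher information. The next lemma shows that the protocol reaches this efficiency for every entry and every $\Theta\in\mathcal G$.

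**Lemma 2.** *Assume (A1)–(A4). Fix $K>0$ and a small $\varepsilon>0$, and take the constants in the protocol large enough. Then Algorithms 1 and 2 run in polynomial time in real arithmetic. For each fixed $x\in(0,K]$ and all large $p$,*
$$\sup_{\Theta\in\mathcal G}\ \max_{i,j}\ \mathbb P\Big(|T_{ij}-\Theta_{ij}|\ge\sigma_{ij}\sqrt{2x\log p/N}\Big)\le p^{-(1-O(\varepsilon))x}.$$

Together the lemmas lead to the main result.

**Theorem 1 (one round).** *Assume (A1)–(A4).*

1. *If $\eta=\sqrt{2r\log p/N}$ for a fixed $r>0$, then*
$$\mathcal R_1(\eta)=s\,p^{-(r-\beta)_+^2/(4r)+o(1)} .$$
*Thresholding $T$ attains this exponent to within any fixed tolerance.*
2. *Over one-round protocols,*
$$\inf_{\hat\Theta}\ \sup_{\Theta\in\mathcal G}\ \mathbb E\sum_{i\ne j}(\hat\Theta_{ij}-\Theta_{ij})^2\asymp\frac{s\log p}{N}.$$

**Theorem 2 (interaction).** *Assume (A1)–(A4), and let $\eta$ be as in Theorem 1. Then $\mathcal R_\infty(\eta)\ge s\,p^{-r+o(1)}$. If also $n\ge p^{1-o(1)}$, then $\mathcal R_\infty(\eta)=s\,p^{-r+o(1)}$, and two rounds suffice.*

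The risks in these theorems equal $p^{o(1)}$ at $\sqrt r=\sqrt2+\sqrt{2-\beta}$ and at $r=2-\beta$, respectively. This gives the thresholds.

**Corollary.** *Assume (A1)–(A4), and put*
$$\eta_1=\frac{\sqrt{2\log s}+2\sqrt{\log p}}{\sqrt N},\qquad \eta_\infty=\sqrt{\frac{2\log s}{N}} .$$
*For fixed $a>0$, $\mathcal R_1(a\eta_1)$ tends to $0$ if $a>1$ and to $\infty$ if $a<1$. If $n\ge p^{1-o(1)}$, the same holds for $\mathcal R_\infty(a\eta_\infty)$.*

Since $N$ is proportional to $B$, when $s=p^{1+o(1)}$ and $n\ge p^{1-o(1)}$ the restriction to one round costs exactly a factor $3+2\sqrt2$ in bandwidth.

## 4. Numerical values

The function $h(w)=\int_0^1x(1+xw)^{-1}dx$ decreases on $(-1,\infty)$, with $h(0)=1/2$. Hence $\kappa$ is continuous and increasing. Three cases can be found by hand.

* We have $\kappa(0)=1$, because $(1+\alpha)^2\le1-2\log(1-\alpha)$.
* We have $\kappa(1)=2$. With $x=2(1-\alpha)\in(0,2]$, this says that $4-4\log x-(3-x)^2$ has minimum zero. Its derivative is $-2(x-1)(x-2)/x$, so the minimum is at $x=1$.
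* We have $\kappa(t)/t^2\to\kappa_*\approx0.2036$ as $t\to\infty$. Take $\alpha=\alpha_*$ for the lower bound. The Cauchy–Schwarz inequality gives $\kappa\le1/(2h(t))+\kappa_*(1+t)^2$.

The following values are evaluations of (1), not simulations.

| $p/n$ | $0$ | $1/4$ | $1$ | $4$ | $10$ | $100$ |
|---|---|---|---|---|---|---|
| $\kappa$ | 1 | 1.44 | 2 | 3.43 | 5.62 | 29.6 |

For $s=p^{1+o(1)}$, the critical total communication in one round is
$$MB\approx\frac{4.204}{\kappa}\cdot\frac{p^2\log p}{n\eta^2}\ \text{ bits}.$$
This is about $2.10\,p\log p/\eta^2$ when $n=p$, and $20.6\,p\log p/\eta^2$ when $n\ll p$.

## 5. Discussion

Under (A1)–(A4), the value of bandwidth for finding weak edges is summarized by the number $N$. Sparsity enters the protocol through the pilot and the hub. Almost all the bits go to dense vectors, whose optimal design is determined by the Marchenko–Pastur law.

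The results have limits. The sharp lower bounds concern the expected number of errors, as in [15], and we do not prove the same constant for the probability of making any error. For squared error we obtain only the rate. When $n$ is polynomially smaller than $p$, we locate the interactive threshold only between $\eta_\infty$ and $\eta_1$. Finally, the degree of the polynomial running time depends on the tolerance and may be large.

## 6. Appendix

Constants $c,C$ may depend on all fixed parameters, but those hidden in $O(\varepsilon)$ do not depend on $\varepsilon$. A quantity is *negligible* if it is smaller than every fixed negative power of $p$. For an event $\mathcal A$ and a random variable $\Psi$, Jensen's inequality gives
$$\mathbb E[\Psi\mid\mathcal A]\le-\log\mathbb P(\mathcal A)+\log\mathbb E[e^\Psi1_{\mathcal A}]. \tag{3}$$
Besides Bernstein's inequality, we use the following known facts.

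**(F1)** A real $\ell$-Lipschitz function of $Z$ is sub-Gaussian with variance proxy $\ell^2$. By (3), if $\Delta(Z)$ is vector-valued and $\ell$-Lipschitz, and $Y$ takes at most $2^B$ values, then $\mathbb E\,|\mathbb E[\Delta\mid Y]-\mathbb E\Delta|^2\le2\ell^2b$.

**(F2)** With probability at least $1-2e^{-nx^2/2}$, the spectrum of $W_0$ lies in $[(1-t-x)_+^2,(1+t+x)^2]$ [18]. In particular, the convex set $\mathcal B=\{\|Z\|\le2\sqrt n+2\sqrt p\}$ has a complement of negligible probability.

**(F3)** Let $0<t_0<\infty$. Outside an event of negligible probability, the spectral distribution of $W_0$ is within $o(1)$ of $\mu$ in the Lévy metric [19, 20]. The extreme points of the support of $\mu$ are $\lambda_-=(1-t_0)_+^2$ and $\lambda_+$. For $z\ge\lambda_+$, the transform $y=\int(z-\lambda)^{-1}d\mu$ satisfies $z=1/y+1/(1-t_0^2y)$. Integration gives $\int\log(z-\lambda)d\mu=yz-1-\log y+t_0^{-2}\log(1-t_0^2y)$. At the edge,
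$$\int\frac{d\mu}{\lambda_+-\lambda}=\frac1{t_0(1+t_0)},\qquad\int\log(\lambda_+-\lambda)\,d\mu=\log(t_0(1+t_0))+h(t_0). \tag{4}$$

**(F4)** If $P\succ0$ and $U$ is a uniformly distributed $p\times j$ matrix with orthonormal columns, then $\mathbb E\det(U^\top PU)^{-p/2}=(\det P)^{-j/2}$ [21].

**(F5)** If $d^2\log p\ll n$, then for every $A$ the polynomial-time estimator of [17], suitably tuned, has entrywise error at most $C\sqrt{\log p/n}$ with probability at least $1-p^{-A}$, uniformly on $\mathcal G$.

### Proof of Lemma 1

Let $\mathcal E$ be the event in (F2) with $x=n^{-1/4}$. If $0<t_0<\infty$, also require the approximation in (F3) and $|\operatorname{tr}W_0-p|\le p^{1/4}$. Then $\mathcal E$ depends only on the spectrum, and its complement has negligible probability.

Put $u=b+\sqrt b$. Split every cell $\{Y=y\}$ according to $\mathcal E$, which can only increase the quantity to be bounded. The pieces that lie outside $\mathcal E$ or have probability below $e^{-u}$ have negligible total probability. By the Jensen and Cauchy–Schwarz inequalities, their contribution is negligible.

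Fix any other piece $\mathcal A$. After a rotation, $\mathbb E[W_0-I\mid\mathcal A]=\operatorname{diag}(w_1,\dots,w_p)$ with $w_i>-1$. It suffices to prove, uniformly in $\mathcal A$, that
$$\sum_iw_i^2\le(1+o(1))\,4\kappa u/n. \tag{5}$$

*Two inequalities.* The variables $n(W_0)_{ii}$ are independent and $\chi^2_n$. With $\psi(a)=-a-\log(1-a)$ and all $a_i<1$,
$$\mathbb E\exp\Big(\frac n2\sum_ia_i((W_0)_{ii}-1)\Big)=\exp\Big(\frac n2\sum_i\psi(a_i)\Big). \tag{6}$$
Taking $a_i=w_i/(1+w_i)$ and applying (3) gives
$$\frac n2\sum_iw_i^2h(w_i)\le u. \tag{7}$$

Next, let $z$ exceed the spectrum on $\mathcal E$. For $J\subset\{1,\dots,p\}$ put
$$\Psi_J=\frac12\sum_{i\in J}\big[\log\det(zI-W_0)-p\log(z-(W_0)_{ii})\big].$$
Write $W_0=O^\top DO$, with $O$ Haar distributed and independent of the diagonal matrix $D$. Hadamard's inequality and (F4) give $\mathbb E[e^{\Psi_J}\mid D]\le1$ on $\mathcal E$. With $\ell_z=\inf_{\mathcal E}p^{-1}\log\det(zI-W_0)$, convexity gives
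$$\mathbb E[\Psi_J\mid\mathcal A]\ge\frac p2\sum_{i\in J}\big[\ell_z-\log(z-1-w_i)\big]. \tag{8}$$

*Case $t_0=0$.* On $\mathcal E$ we have $\max_i|w_i|=o(1)$, so (7) implies (5).

*Case $t_0=\infty$.* Take $z=(1+\varepsilon)t^2$ and $J=\{i:w_i>\varepsilon t^2\}$. Since $W_0$ has rank $n\ll p$, we have $\ell_z=\log z-o(1)$. Each bracket in (8) is therefore at least
$$-\log(1-w_i/z)-o(1)\ge(1-o(1))\,w_i^2/(2\kappa_*z^2).$$
By (3), $\sum_Jw_i^2\le(1+O(\varepsilon))4\kappa_*t^2u/n$. By (7), the other indices contribute at most $2u/(nh(\varepsilon t^2))=O(\varepsilon)t^2u/n$. Letting $\varepsilon\to0$ proves (5).

*Case $0<t_0<\infty$.* Here the costs in (7) and (8) must be shown to add. Take $z=\lambda_++\varepsilon$ and $J=\{i:w_i>t_0+\varepsilon\}$. The $w_i$ are bounded, so (7) gives
$$|J|+\sum_iw_i^2\le Cu/n=o(p). \tag{9}$$
For $i\notin J$ let $a_i=w_i/(1+(w_i)_+)$. Let $\bar m$ be the average of $(W_0)_{ii}$ over $i\notin J$, and put
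$$\Psi'=\frac n2\sum_{i\notin J}\Big[\frac{a_i((W_0)_{ii}-\bar m)}{1+\varepsilon}-\psi(a_i)\Big].$$
Condition on $D$ and on the columns of $O$ indexed by $J$. These determine $\Psi_J$ and $\bar m$. We claim that, on $\mathcal E$ and for large $p$, the conditional mean of $e^{\Psi'}$ is at most one.

Conditionally, the principal submatrix of $W_0$ on $J^c$ has the law of $V^\top PV$. Here $V$ is Haar of order $p-|J|$ and $P$ is a fixed compression of $D$. By interlacing and (9), the spectral distribution of $P$ tends to $\mu$, and its spectrum lies in $[\lambda_--o(1),\lambda_++o(1)]$, uniformly in the conditioning. Let $W'$ be an independent version of $W_0$ with $p-|J|$ variables, and let $\bar D$ be the diagonal matrix of its expected ordered eigenvalues.

For a spectral distribution, let $\mathcal L(x)$ be the integral over $[0,x]$ of its centered decreasing quantile function. This function is concave and vanishes at $0$ and $1$. Both $\mathcal L_P$ and $\mathcal L_{\bar D}=\mathbb E\mathcal L_{W'}$ converge uniformly to $\mathcal L_\mu$. The limit is positive on $(0,1)$ and has end slopes $\lambda_+-1$ and $\lambda_--1$. For $x\le x_0$,
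$$\mathcal L_P(x)\le x(\lambda_+-1+o(1)),\qquad \mathcal L_{\bar D}(x)\ge x\,\mathcal L_{\bar D}(x_0)/x_0,$$
and the corresponding bounds hold near $1$. Choose $x_0$ small and use uniform convergence on $[x_0,1-x_0]$. This yields $\mathcal L_P\le(1+\varepsilon)\mathcal L_{\bar D}$ on $[0,1]$.

Hence the spectrum of $(P-\bar mI)/(1+\varepsilon)$ is majorized by that of $\bar D-I$, so it is a convex combination of permutations of the latter. The function
$$R\mapsto\mathbb E_V\exp\Big(\frac n2\sum_{i\notin J}a_i(V^\top RV)_{ii}\Big)$$
is convex and depends only on the spectrum of $R$. Its value at $(P-\bar mI)/(1+\varepsilon)$ is thus at most its value at $\bar D-I$, which is at most its mean value at $W'-I$. That mean is given by (6), and the claim follows.

We conclude that $\mathbb E[e^{\Psi_J+\Psi'}1_{\mathcal E}]\le1$, so (3) gives $\mathbb E[\Psi_J+\Psi'\mid\mathcal A]\le u$. It remains to bound both terms from below.

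For $i\in J$, write $w_i-\varepsilon=t_0(1+\alpha_i(1+t_0))$ with $\alpha_i\in(0,1)$. Then $z-1-w_i=t_0(1+t_0)(1-\alpha_i)$. By (4) and (1), the bracket in (8) is at least
$$h(t_0)-\log(1-\alpha_i)-o(1)\ge\frac{(w_i-\varepsilon)^2}{2\kappa t^2}-o(1).$$

For $i\notin J$, we have $|a_i|\le|w_i|$ and
$$a_iw_i-\psi(a_i)\ge h(t_0+\varepsilon)w_i^2\ge\Big(\frac1{2\kappa}-O(\varepsilon)\Big)w_i^2 .$$
For negative $w_i$ the first inequality uses $\psi(w_i)\le w_i^2/2$. The second uses $\alpha=0$ in (1).

Finally, $|\bar m-1|\le C(p^{1/4}+|J|)/p$ on $\mathcal E$. By (9), replacing $\bar m$ with $1$ changes $\Psi'$ by at most $C\sqrt u\,(p^{1/4}+u/p)=o(u)$. Altogether,
$$(1-O(\varepsilon))\frac n{4\kappa}\sum_iw_i^2\le u+o(u),$$
which proves (5). ∎

### Proof of Lemma 2

Since $\kappa$ is increasing, setting aside the pilot data lowers $N$ by at most a factor $1-O(\varepsilon)$. We therefore let $n$ count the remaining observations. Below, "with high probability" means with failure probability at most $p^{-A}$, where $A$ can be made as large as needed by enlarging the constants. By (A1), such statements survive union bounds over machines and entries.

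*Step 1: the gain per nat.* We show that $t^2\gamma^2/(2\rho)\ge(1-O(\varepsilon))\kappa$. In the two linear cases, $\gamma$ is the slope of $g$ and $\gamma'=0$, so this is immediate.

In the third case, differentiating the Gaussian likelihood shows that the derivative defining $\gamma$ is $E\mapsto\frac n2\mathbb E[g(W_0)\operatorname{tr}(E(W_0-I))]$. Its trace on the traceless symmetric matrices gives
$$\Big(\frac{p(p+1)}2-1\Big)\gamma=\frac n2\,\mathbb E\operatorname{tr}\Big[g(W_0)\Big(W_0-\frac{\operatorname{tr}W_0}pI\Big)\Big].$$
Thus $\gamma\to t_0^{-2}\int(\lambda-1)g\,d\mu$. For $x>0$, let
$$g_x(\lambda)=\frac{(1-\alpha)t_0(1+t_0)}{\lambda_++x-\lambda}+\varphi_x(\lambda),$$
where $\varphi_x\ge0$ is continuous, is supported on $[\lambda_+-x,\lambda_+]$, and makes $\int g_xd\mu=1$. This is possible by (4). As $x\to0$,
$$\int(\lambda-1)g_x\,d\mu\to t_0(1+\alpha(1+t_0)),\qquad\limsup\int-\log g_x\,d\mu\le h(t_0)-\log(1-\alpha).$$
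Take $x$ small, approximate $g_x$ uniformly on $[0,\lambda_+]$ by a polynomial, and normalize. This defines $g$ and proves the inequality. In all three cases,
$$Mk\gamma^2\ge(1-O(\varepsilon))N. \tag{10}$$

*Step 2: the pilots.* If $\|T'-\Theta\|_\infty\le\tau$, then $\operatorname{Thr}_\tau(T')$ has no false edges, has entrywise error at most $2\tau$, and has spectral error at most $4d\tau$. By (F5), with high probability every pilot fits in $O((s+p)\log p)=o(B)$ bits and has spectral error at most $2\delta$, where $\delta=d\tau_0$. Assumption (A2) gives $d\delta\to0$ and $\delta\ll t$.

Condition on such pilots, and put $S_m=A_m\Sigma A_m$. Then $\|S_m-I\|\le C\delta$, and $W_m=S_m^{1/2}W_0S_m^{1/2}$ with an independent copy of $W_0$ on each machine. For $S,S'$ within $C\delta$ of $I$,
$$\|F(S)-I\|=o(1),\qquad\|F(S)-F(S')-\gamma(S-S')\|\le C\gamma\delta\|S-S'\|. \tag{11}$$
In the linear cases this holds because $F(S)=I+\gamma(S-I)$ and $\gamma\delta\to0$. In the third case, $F(I)=(1+o(1))I$ and $\gamma$ has a positive limit. Moreover, the first two derivatives of $F$ are bounded in spectral norm on $\|S-I\|\le1/2$. This follows from the binomial series for $S^{1/2}$ and the bounded moments of $\|W_0\|$, which also show that $\gamma'$ is bounded.

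*Step 3: the covariances $\Gamma_m$.* With high probability,
$$cI\preceq\Gamma_m\preceq C(1+t^2)I,\quad\operatorname{tr}\Gamma_m\le2p,\quad\operatorname{tr}\Gamma_m-p-\log\det\Gamma_m\le(\rho+o(1))p. \tag{12}$$
We check each case.

* If $t_0=\infty$, use $\Gamma_m\succeq(1-\alpha_*)I$, $\operatorname{tr}W_m=(1+o(1))p$ and (F2).
* If $0<t_0<\infty$, use $\|W_m-W_0\|=o(1)$, (F2) and (F3).
* If $t_0=0$, then (F1), (F2) and $\delta\ll t$ give $\|W_m-I\|\le3t$ and $\|W_m-I\|_F^2\le(1+o(1))pt^2$. Apply $x-\log(1+x)\le x^2/(2-6\varepsilon)$, valid for $|x|\le3\varepsilon$, to the eigenvalues of $\Gamma_m-I$.

Let $x_m,y_m$ be vectors of bounded length that depend only on the pilots, and put $e_m=x_m^\top(\Gamma_m-F(S_m))y_m$. With high probability,
$$\max_m|e_m|\le C\gamma\sqrt{\frac{\log p}n},\qquad\Big|\frac1M\sum_me_m\Big|\le C\gamma\sqrt{\frac{\log p}{nM}}. \tag{13}$$
In the linear cases this is Bernstein's inequality. In the third case, $e_m$ is a centered polynomial in $Z$ that is $Cn^{-1/2}$-Lipschitz on $\mathcal B$. Projecting $Z$ onto $\mathcal B$ changes it negligibly in $L^2$, so (F1) and independence across machines give (13).

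The first bound in (13) is $O(\sqrt{\log p/\min(n,p)})$. With (11), it shows that $\|A_m\Gamma_mA_m-\Theta\|_\infty=o(1)$. It also shows that every principal submatrix of $\Gamma_m$ of order $\lceil\log p\rceil$ has norm at most $2$. From now on, condition on data with all these properties.

*Step 4: transmission.* Cut each of the $k$ vectors into blocks of $\lceil\log p\rceil$ coordinates, the last possibly shorter. There are $J_0=O(kp/\log p)$ blocks. Let $q_j$ be the conditional density of block $j$ given the earlier blocks, relative to the standard Gaussian law.

For each block, take a fresh shared list $\zeta_1,\zeta_2,\dots$ of standard Gaussian vectors and the arrival times $\theta_1<\theta_2<\cdots$ of a unit Poisson process. The machine sends $\ell_j=\arg\min_\ell\theta_\ell/q_j(\zeta_\ell)$, and the block is set to $\zeta_{\ell_j}$.

As in [13], the Poisson mapping theorem shows that $\zeta_{\ell_j}$ has the desired law and is independent of the minimum value $\theta^*$, which is standard exponential. Write $\hat q_j=q_j(\zeta_{\ell_j})$. Given $\theta^*$ and $\zeta_{\ell_j}$, the expected number of earlier arrivals is at most $\theta^*\hat q_j$. Hence, conditionally on the earlier blocks,
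$$\mathbb E[\ell_j/\hat q_j]\le\mathbb E[1+1/\hat q_j]=2.$$
By Markov's inequality applied to $\prod_j\ell_j/\hat q_j$, with high probability
$$\sum_j\log\ell_j\le\sum_j\log\hat q_j+J_0\log2+C\log p .$$
In terms of the standard Gaussian vectors $z_l=\Gamma_m^{-1/2}v_{ml}$,
$$\sum_j\log\hat q_j=\frac12\sum_{l\le k}\big[z_l^\top(\Gamma_m-I)z_l-\log\det\Gamma_m\big].$$
By (12), its mean is at most $(\rho+o(1))kp/2$, and $\|\Gamma_m-I\|_F^2\le C(1+t^2)p$. Since $(1+t^2)\log p\ll p$, Bernstein's inequality bounds the deviation from the mean by $o(kp)$ with high probability.

Every conditional covariance is at least $cI$, so $\log\hat q_j\le|\zeta_{\ell_j}|^2/2+C\log p$. Every block has marginal covariance at most $2I$. Therefore all $\hat q_j$, and by Markov's inequality all $\ell_j$, are at most $p^C$ with high probability. The machine may thus search only the first $p^C$ candidates. Announcing the binary length of each index costs $O(J_0\log\log p)=o(kp)$ bits in total.

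By the choice of $k$, the message fits in $B$ bits with high probability. The hub can evaluate $F$ in polynomial time by Wick's formula, because $g$ has fixed degree. So the protocol takes polynomial time, and with high probability the received vectors equal exact independent draws from $\mathcal N(0,\Gamma_m)$.

*Step 5: the noise.* For these exact draws, put
$$\Xi=\frac1{\gamma M}\sum_mA_m(Q_m-\Gamma_m)A_m .$$
Each entry $\gamma\Xi_{ij}$ averages $Mk$ independent centered products of two Gaussian variables. By Step 3, these have variance $\sigma_{ij}^2+o(1)$ and bounded sub-exponential norm. Since $Mk\gg\log p$, Bernstein's inequality and (10) give, for fixed $x>0$,
$$\mathbb P\big(|\Xi_{ij}|\ge\sigma_{ij}\sqrt{2x\log p/N}\big)\le p^{-(1-O(\varepsilon))x}. \tag{14}$$
By (13) and $N\ll nM$, replacing $\Gamma_m$ with $F(S_m)$ in the definition of $\Xi$ changes each entry by $o(\tau_*)$.

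*Step 6: the iteration.* With high probability $\|\Xi\|_\infty\le\tau_*/2$. Suppose $\|T_j-\Theta\|_\infty\le\tau_j$, as holds for $j=0$. Then $\|\tilde\Theta-\Theta\|\le4d\tau_j\le4\delta$. By (11), up to errors of spectral norm $C\delta d\tau_j=o(\tau_j)$,
$$\gamma^{-1}A_m\big(F(S_m)-F(A_m\tilde\Theta^{-1}A_m)\big)A_m\approx\hat\Theta_m\Sigma(\tilde\Theta-\Theta)\tilde\Theta^{-1}\hat\Theta_m\approx\tilde\Theta-\Theta .$$
Substituting in (2) gives $\|T_{j+1}-\Theta+\Xi\|_\infty=o(\tau_j)$, and hence $\|T_{j+1}-\Theta\|_\infty\le\tau_{j+1}$. After $O(\log p)$ steps,
$$\|T-\Theta\|_\infty\le\tau_*,\qquad\|T-\Theta+\Xi\|_\infty=o(\tau_*). \tag{15}$$
The lemma follows from (14). ∎

The lower bounds need a version of Lemma 1 for likelihood ratios. Let $\eta=\sqrt{2r\log p/N}$ and $\eta'=\eta/\sqrt{1-\eta^2}$. For a graph $G$ of degree at most $d$, let $\Theta_G$ be $I$ plus $\eta'$ times the adjacency matrix. Then $\|\Theta_G-I\|=o(1)$, and $\Theta_G\in\mathcal G_\eta$ if $G$ has at most $s$ edges.

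**Lemma 3.** *Assume (A1)–(A4). For a pair $f\notin G$, let $R_f$ be the likelihood ratio of $\Theta_{G+f}$ to $\Theta_G$ for the data of one machine. Let $Y$ be a function of those data with at most $2^B$ values, and put $\xi_f=\mathbb E_G[R_f\mid Y]-1$. The following hold uniformly in $G$, $Y$ and $f$.*

*(a) $\sum_f\mathbb E_G\xi_f^2\le(1+o(1))\binom p2N\eta^2/M$.*

*(b) If $\phi$ is a fixed smooth function on $(-1,\infty)$ with $|\phi(x)|\le C((1+x)^2+(1+x)^{-2})$, then, up to a negligible term,*
$$\mathbb E_G\phi(\xi_f)=\phi(0)+(\phi''(0)/2+o(1))\,\mathbb E_G\xi_f^2 .$$

### Proof of Lemma 3

For $f=\{i,j\}$, put $U_f=\sqrt n(\hat\Sigma_{ij}-\Sigma_{ij})$ and $\nu=\sqrt n\,\eta'$. Then $R_f=\exp(-\nu U_f-k_f)$ with $0\le k_f\le C\nu^2$, and $\mathbb E_GR_f^{\pm4}\le C$. By (A4), $\nu^2\log p\to0$. Choose $x_p$ with $\sqrt{\log p}\ll x_p\ll\min(1/\nu,\sqrt n)$, and put $\delta'=2\nu x_p=o(1)$. The event $|U_f|>x_p$ has negligible probability, and outside it $|R_f-1|\le\delta'$.

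(a) Write $R_f-1=-\nu U_f+\Delta_f$. Since $\hat\Sigma=\Sigma^{1/2}W_0\Sigma^{1/2}$ and $\|\Sigma\|=1+o(1)$, Lemma 1 gives
$$\nu^2\sum_f\mathbb E\big(\mathbb E[U_f\mid Y]\big)^2\le(1+o(1))\,2\kappa b\nu^2=(1+o(1))\binom p2\frac{N\eta^2}M .$$
The centered remainder $\Delta_f$ is a $\nu\delta'$-Lipschitz function of $U_f$ on $[-x_p,x_p]$. The map $Z\mapsto(U_f)_f$ is $C(1+t)$-Lipschitz on $\mathcal B$. Project $Z$ onto $\mathcal B$ and clip each $U_f$ at $\pm x_p$. This changes $(\Delta_f)_f$ negligibly in $L^2$ and makes it $C(1+t)\nu\delta'$-Lipschitz. By (F1),
$$\sum_f\mathbb E\big(\mathbb E[\Delta_f\mid Y]\big)^2\le C(1+t)^2\delta'^2b\nu^2=o(\kappa b\nu^2).$$
The triangle inequality proves (a).

(b) By conditional Jensen, $\mathbb P(|\xi_f|>2\delta')\le\mathbb E(|R_f-1|-\delta')_+/\delta'$, which is negligible. Likewise $\mathbb E(1+\xi_f)^{\pm4}\le C$. Apply Taylor's formula on $|\xi_f|\le2\delta'$ and Cauchy–Schwarz on the complement, and use $\mathbb E\xi_f=0$. ∎

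### Proof of Theorem 1

Put $\theta=\min\{1,(r+\beta)/(2r)\}$ and $\chi=(r-\beta)_+^2/(4r)$. Then $(1-\theta)^2r=\chi$ and $\theta^2r\le\beta+\chi$, with equality if $r\ge\beta$.

*Upper bounds.* If $r\le\beta$, the empty graph has risk at most $s$. Otherwise, declare an edge when $|T_{ij}|>\theta\eta\,|T_{ii}T_{jj}+T_{ij}^2|^{1/2}$. By (15), the last factor is $(1+o(1))\sigma_{ij}$ with high probability. Lemma 2 with large $K$ bounds the risk by
$$p^{2-\theta^2r+O(\varepsilon)}+s\,p^{-(1-\theta)^2r+O(\varepsilon)}=s\,p^{-\chi+O(\varepsilon)} .$$
For part 2, take $\operatorname{Thr}_{\tau_*}(T)$ and clip its entries at $\pm L$. On (15) its off-diagonal squared error is at most $8s\tau_*^2$. The failure event contributes less than this once its probability is a small enough power of $p$.

*Lower bounds.* Fix $\varepsilon<1/20$, and put $s'=\lfloor\varepsilon s\rfloor$ and $\omega=s'/p^2=p^{-\beta+o(1)}$. Use the prior $\pi(G)\propto\omega^{|G|}$ on graphs with degree at most $d$ and at most $s'$ edges. To bound the Bayes risk, we may condition on all the randomness of the protocol and treat it as deterministic.

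Call $f\notin G$ *available* if $G+f$ is in the support of $\pi$. With $E_f=\{f\in\hat{\mathcal S}\}$, the Bayes risk is at least
$$\sum_G\pi(G)\sum_{f\text{ available}}\big[\mathbb P_G(E_f)+\omega\,\mathbb P_{G+f}(E_f^c)\big]. \tag{16}$$
Each pair has prior probability at most $\omega$, so $\pi(|G|<s')\ge1/2$. Such a graph has at most $2s'/d\le\varepsilon p$ vertices of degree $d$. Thus at least $(1-3\varepsilon)\binom p2$ pairs are available.

Let $\xi_{mf}$ be the variable of Lemma 3 for machine $m$, and put $V_f=\sum_m\mathbb E_G\xi_{mf}^2$. By Lemma 3(a), at most $(1-4\varepsilon)\binom p2$ pairs violate
$$V_f\le(1+5\varepsilon)\,2r\log p. \tag{17}$$
So at least $\varepsilon\binom p2$ available pairs satisfy it. Fix one of them.

The messages have likelihood ratio $d\mathbb P_{G+f}/d\mathbb P_G=\prod_m(1+\xi_{mf})$. Define an intermediate law by $d\mathbb Q/d\mathbb P_G=\prod_m(1+\theta\xi_{mf})$, and put $q=1+\varepsilon$. Apply Lemma 3(b) to $(1+\theta x)^q$ and to $(1+\theta x)^q(1+x)^{1-q}$. By independence across machines,
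$$\log\mathbb E_G\Big(\frac{d\mathbb Q}{d\mathbb P_G}\Big)^q\le\frac{q\varepsilon}2\theta^2V_f+o(\log p),\qquad\log\mathbb E_{G+f}\Big(\frac{d\mathbb Q}{d\mathbb P_{G+f}}\Big)^q\le\frac{q\varepsilon}2(1-\theta)^2V_f+o(\log p).$$
One of $E_f$ and $E_f^c$ has $\mathbb Q$-probability at least $1/2$. Hölder's inequality and (17) then give, respectively,
$$\mathbb P_G(E_f)\ge p^{-\theta^2r-O(\varepsilon)}\qquad\text{or}\qquad\mathbb P_{G+f}(E_f^c)\ge p^{-(1-\theta)^2r-O(\varepsilon)} .$$
In either case the bracket in (16) is at least $\omega p^{-\chi-O(\varepsilon)}$. The risk is therefore at least $s\,p^{-\chi-O(\varepsilon)}$. Letting $\varepsilon\to0$ proves part 1.

For part 2, take $r=\beta/2$ and a small fixed $\varepsilon$. Now $\theta=1$ and $\mathbb Q=\mathbb P_{G+f}$, so the bracket is at least $\min(p^{-r-O(\varepsilon)},\omega/2)=\omega/2$. Hence $\mathcal R_1(\eta)\ge cs$ on the family $\{\Theta_G\}$. Thresholding any $\hat\Theta$ at $\eta'/2$ gives a selector, and each of its errors contributes at least $\eta^2/4$ to the squared error of $\hat\Theta$. The risk of $\hat\Theta$ is thus at least $cs\eta^2/4\asymp s\log p/N$. ∎

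### Proof of Theorem 2

*Lower bound.* Use the same prior, and again fix the randomness. The data sets that produce a transcript $y$ form a product $\prod_m\mathcal A_m(y)$. So the likelihood ratio of the transcript $Y$ is still $\prod_m(1+\xi_{mf})$, where $1+\xi_{mf}$ is the conditional mean of $R_f$ on $\mathcal A_m(Y)$.

Once the data of the other machines are fixed, the sets $\mathcal A_m(Y)$ partition the sample space of machine $m$ into at most $2^B$ cells. Lemma 3 therefore applies conditionally, and (17) again holds for $\varepsilon\binom p2$ available pairs. For such a pair, Lemma 3(b) with $\phi(x)=-\log(1+x)$ bounds the divergence between transcript laws:
$$\mathrm{KL}(\mathbb P_G\,\|\,\mathbb P_{G+f})\le(r+O(\varepsilon))\log p .$$
By data processing, this divergence is at least $-\mathbb P_G(E_f^c)\log\mathbb P_{G+f}(E_f^c)-\log2$. Thus either $\mathbb P_G(E_f)\ge\omega$ or $\mathbb P_{G+f}(E_f^c)\ge p^{-r-O(\varepsilon)}$. Now (16) gives the lower bound.

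*Upper bound.* Run Algorithms 1 and 2 on all but $\lceil\varepsilon M\rceil$ machines. The hub announces $\tilde\Theta=\operatorname{Thr}_{\tau_*}(T)$ and the list of pairs with $|T_{ij}|>\varepsilon\eta/L$. Since $\sigma_{ij}\ge1/L$, Lemma 2 shows that each edge is omitted with probability at most $p^{-r+O(\varepsilon)}$.

We next show that the list is short. On (15), a listed non-edge has $|\Xi_{ij}|>\varepsilon\eta/(2L)$. Let $X$ count the pairs satisfying this inequality. Fix an integer $l$, any $l$ distinct pairs, and signs. The corresponding signed sum of entries of $\gamma\Xi$ averages $Mk$ independent centered Gaussian quadratic forms. By Step 3 of the proof of Lemma 2, each has variance at most $L^2l+o(1)$.

By Bernstein's inequality and (10), all $l$ pairs are counted with probability at most $2^lp^{-cl}$, where $c\in(0,1)$ does not depend on $l$. Hence $\mathbb E\binom Xl\le2^lp^{(2-c)l}$. Taking $l$ large shows that $X\le p^{2-c/2}$ with high probability. The list then has at most $s+X\le p^{2-c'}$ pairs, for some $c'>0$.

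In the second round, assign the listed pairs evenly to the unused machines, up to $B/(C\log p)$ pairs each. Each machine sends its assigned entries of
$$2\tilde\Theta-\tilde\Theta\hat\Sigma_m\tilde\Theta=\Theta-\tilde\Theta(\hat\Sigma_m-\Sigma)\tilde\Theta-(\tilde\Theta-\Theta)\Sigma(\tilde\Theta-\Theta),$$
using $C\log p$ bits per entry for precision $o(\eta)$. The last term has entries of size $O(d\tau_*^2)=o(\eta)$.

Because $n\ge p^{1-o(1)}$, we have $\kappa=p^{o(1)}$. Every listed pair is therefore reported by machines that together hold at least $\min(\varepsilon nM,\ p^{c'-o(1)}N)\gg N$ observations. By Bernstein's inequality, all the averaged reports have error $o(\eta)$ with high probability. Thresholding them at $\eta/(2L)$ classifies the whole list correctly. The risk is at most $s\,p^{-r+O(\varepsilon)}$, and $\varepsilon$ is arbitrary. ∎
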